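# A One-Step Proof of Strong Convergence for a Self-Adaptive Viscosity Method for Split Common Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jailoka and Suantai [10] proved strong convergence of a viscosity method for the split common fixed point problem whose stepsizes do not use the norm of the linear operator. Their theorem concerns a consistent problem in real Hilbert spaces with two demiclosed quasi-nonexpansive operators, the first of which is attracting. The relaxation parameters stay in a compact admissible interval, and the viscosity weights tend to zero and have infinite sum. We give a short, self-contained proof of this theorem at full strength. We show that one step with a small weight, taken from any point of the space, either ends near the selected solution or reduces the squared distance to it by a fixed multiple of the weight. Summation then gives convergence. No preliminary bound on the iterates, distinction between monotone and nonmonotone cases, or convergence lemma for real sequences is needed.

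*2020 Mathematics Subject Classification.* Primary 47H09; Secondary 47J25

*Keywords.* Split common fixed point problem, viscosity method, self-adaptive stepsize, strong convergence

## 1. Introduction

The *split feasibility problem* goes back to Censor and Elfving [7]. Given real Hilbert spaces $\mathcal H_1,\mathcal H_2$, a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$ and nonempty closed convex sets $C\subset\mathcal H_1$, $Q\subset\mathcal H_2$, it asks for a point

$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1}$$

Censor and Segal [8] replaced $C$ and $Q$ by the fixed point sets of operators $S:\mathcal H_1\to\mathcal H_1$ and $T:\mathcal H_2\to\mathcal H_2$. The resulting *split common fixed point problem* (SCFP) has the solution set

$$\Gamma:=F(S)\cap A^{-1}(F(T)). \tag{2}$$

Byrne's CQ algorithm [4] and the algorithm of [8] both restrict the stepsize in terms of $\|A\|$. For (1), López et al. [11] avoided this by computing the stepsize from the current residual. Jailoka and Suantai [10] combined that rule with Moudafi's viscosity method [13] and studied the iteration

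$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)S\big(x_n-\gamma_nA^*(I-T)Ax_n\big),\qquad n\in\mathbb N, \tag{3}$$

where

$$\gamma_n:=\begin{cases}\dfrac{\lambda_n\|(I-T)Ax_n\|^2}{\|A^*(I-T)Ax_n\|^2},&\text{if }Ax_n\notin F(T),\\[2mm] 0,&\text{otherwise.}\end{cases} \tag{4}$$

Their main result [10, Theorem 3.2] gives conditions under which $\{x_n\}$ converges strongly to the point $x^*=P_\Gamma f(x^*)$.

The difficulty is that $\|x_n-x^*\|$ need not be monotone. The proof in [10] first bounds the iterates and then treats two cases, one by Xu's lemma [16] and the other by Maingé's lemma [12]. The lemmas of Saejung and Yotkaew [14] and of He and Yang [9] move this case analysis into a statement about real sequences. Aoyama and Kohsaka [1] give an abstract viscosity theorem for sequences of quasi-nonexpansive operators. The shortest complete route known to us is to adapt a recent argument of Sulaver [15, Lemmas 2.1 and 2.2]. It avoids the two cases, but it still bounds the orbit, estimates the upper limit of an auxiliary sequence, and solves a perturbed linear recursion.

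**Question.** Can the convergence of (3) be read off from a single step, with no preliminary analysis of the orbit?

We show that it can, under the hypotheses of [10, Theorem 3.2]. Section 2 fixes the definitions. Section 3 proves the one-step estimate and deduces the theorem, and also shows that convergence is uniform over bounded sets of starting points. Section 4 treats demicontractive operators. Section 5 compares the proof with earlier ones and identifies the borrowed ingredients.

## 2. Preliminaries

All spaces are real Hilbert spaces. We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $I$ for the identity, $A^*$ for the adjoint of $A$, and $F(U)$ for the fixed point set of $U$. We use three textbook facts:

- A contraction of a nonempty complete metric space into itself has exactly one fixed point.
- The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive, and $\langle x-P_Dx,u-P_Dx\rangle\le0$ for all $x$ and all $u\in D$.
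- Every bounded sequence in a Hilbert space has a weakly convergent subsequence.

**Definition 2.1.** Let $U,f:\mathcal H\to\mathcal H$ and $D\subset\mathcal H$.

(i) For $\rho>-1$, we call $U$ *$\rho$-attracting quasi-nonexpansive* ($\rho$-AQNE) if $F(U)\neq\emptyset$ and

$$\|Ux-u\|^2\le\|x-u\|^2-\rho\|x-Ux\|^2,\qquad x\in\mathcal H,\ u\in F(U). \tag{5}$$

(ii) $I-U$ is *demiclosed at $0$* if $v_j\rightharpoonup u$ and $v_j-Uv_j\to0$ together imply $u\in F(U)$.

(iii) For $\tau\in[0,1)$, we call $f$ a *$\tau$-contraction with respect to $D$* if $\|f(x)-f(u)\|\le\tau\|x-u\|$ whenever $x\in\mathcal H$ and $u\in D$.

The usual definition in (i), and the one in [10], has $\rho\ge0$. Allowing $\rho>-1$ costs nothing below.

Expanding $\|(x-u)-(x-Ux)\|^2$ shows that (5) is equivalent to

$$(1+\rho)\|x-Ux\|^2\le2\langle x-Ux,x-u\rangle,\qquad x\in\mathcal H,\ u\in F(U). \tag{6}$$

Conversely, any point $u$ that satisfies the inequality in (6) for all $x$ is fixed by $U$, as the choice $x=u$ shows. Thus $F(U)$ is defined by a family of continuous affine inequalities in $u$, so it is closed and convex.

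## 3. Strong Convergence of the Viscosity-Type Algorithm

In this section we assume the following.

**(A1)** $A$ is bounded and linear, $S$ is $\rho_1$-AQNE with $\rho_1>0$, $T$ is $\rho_2$-AQNE with $\rho_2>-1$, and $I-S$ and $I-T$ are demiclosed at $0$.

**(A2)** $\Gamma\ne\emptyset$, and $f:\mathcal H_1\to\mathcal H_1$ is a $\tau$-contraction with respect to $\Gamma$.

By Section 2, $\Gamma$ is closed and convex, and $P_\Gamma f$ is a contraction of $\Gamma$ into itself. Let $x^*$ be its fixed point, and put $w:=f(x^*)-x^*$ and $c:=1-\tau^2\in(0,1]$. Then

$$\langle w,u-x^*\rangle\le0,\qquad u\in\Gamma. \tag{7}$$

One step of (3) from a point $x\in\mathcal H_1$, with parameters $\lambda>0$ and $\alpha\in(0,1)$, is

$$r:=(I-T)Ax,\qquad y:=x-\gamma A^*r,\qquad x^+:=\alpha f(x)+(1-\alpha)Sy, \tag{8}$$

where $\gamma:=\lambda\|r\|^2/\|A^*r\|^2$ if $r\ne0$, and $\gamma:=0$ if $r=0$. Applying (6) to $T$ at $Ax$ and $Ax^*$ gives

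$$(1+\rho_2)\|r\|^2\le2\langle A^*r,x-x^*\rangle. \tag{9}$$

In particular, $r\ne0$ implies $A^*r\ne0$, so $\gamma$ is well defined.

The following lemma does all the work.

**Lemma 3.1.** *Assume* (A1) *and* (A2), *and let $0<a\le b<1+\rho_2$. For every $\varepsilon>0$ there is $\delta\in(0,1)$ such that*

$$\|x^+-x^*\|^2\le\max\big\{2\varepsilon,\ \|x-x^*\|^2-c\varepsilon\alpha\big\} \tag{10}$$

*for all $x\in\mathcal H_1$, $\lambda\in[a,b]$ and $\alpha\in(0,\delta)$.*

*Proof.* Write $s:=\|x-x^*\|^2$ and $s^+:=\|x^+-x^*\|^2$. The identity $\gamma\|A^*r\|^2=\lambda\|r\|^2$, which also holds when $r=0$, gives

$$\|x-y\|^2=\lambda\gamma\|r\|^2\qquad\text{and}\qquad a\|r\|^2\le\|A\|^2\gamma\|r\|^2. \tag{11}$$

Expanding $\|y-x^*\|^2$ and using (9) and (11), we get $\|y-x^*\|^2\le s-(1+\rho_2-\lambda)\gamma\|r\|^2$. Hence, by (5) for $S$,

$$\|Sy-x^*\|^2\le s-R,\qquad\text{where }R:=(1+\rho_2-b)\gamma\|r\|^2+\rho_1\|y-Sy\|^2\ge0. \tag{12}$$

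Now take squared norms in

$$x^+-x^*-\alpha w=\alpha\big(f(x)-f(x^*)\big)+(1-\alpha)(Sy-x^*).$$

On the left, expand and drop $\alpha^2\|w\|^2$. On the right, use convexity of $\|\cdot\|^2$, (A2) and (12). This yields

$$s^+-2\alpha\langle w,x^+-x^*\rangle\le(1-c\alpha)s-(1-\alpha)R. \tag{13}$$

If the step violates (10), then

$$s^+>2\varepsilon\qquad\text{and}\qquad s<s^++c\varepsilon\alpha. \tag{14}$$

Thus $(1-c\alpha)s\le(1-c\alpha)s^++c\varepsilon\alpha$. Inserting this in (13) and dividing by $\alpha$, we obtain

$$c(s^+-\varepsilon)+\frac{1-\alpha}{\alpha}\,R\le2\langle w,x^+-x^*\rangle. \tag{15}$$

Suppose that no $\delta$ works. Then there is a sequence of violating steps, indexed by $j$, with $\alpha_j\to0$. Their starting points $x_j$ need not be related to one another.

The right side of (15) is at most $2\|w\|\sqrt{s^+}$. Therefore $\{s_j^+\}$ is bounded and $R_j\to0$. By (14), $\{s_j\}$ is bounded too, so we may assume that $x_j\rightharpoonup u$. Since $R_j\to0$, (11) and (12) give

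$$r_j\to0,\qquad x_j-y_j\to0,\qquad y_j-Sy_j\to0.$$

Moreover,

$$\|x_j^+-Sy_j\|=\alpha_j\|f(x_j)-Sy_j\|\le\alpha_j\big(2\sqrt{s_j}+\|w\|\big)\to0.$$

Consequently $y_j\rightharpoonup u$ and $x_j^+\rightharpoonup u$, and also $Ax_j\rightharpoonup Au$. Demiclosedness gives $u\in F(S)$ and $Au\in F(T)$, so $u\in\Gamma$. By (14), the left side of (15) exceeds $c\varepsilon$. Letting $j\to\infty$ gives $c\varepsilon\le2\langle w,u-x^*\rangle$, which contradicts (7). $\square$

The main theorem follows by summation. For $\rho_2\ge0$ it is exactly [10, Theorem 3.2].

**Theorem 3.2.** *Assume* (A1) *and* (A2). *Let $\{x_n\}$ be generated by* (3) *and* (4) *from any $x_1\in\mathcal H_1$, where*

(C1) $0<a\le\lambda_n\le b<1+\rho_2$;

(C2) $\alpha_n\in(0,1)$, $\alpha_n\to0$ *and* $\sum_{n=1}^\infty\alpha_n=\infty$.

*Then $\{x_n\}$ converges strongly to the unique $x^*\in\Gamma$ satisfying $x^*=P_\Gamma f(x^*)$.*

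*Proof.* Given $\varepsilon>0$, take $\delta$ from Lemma 3.1, and choose $N$ such that $\alpha_n<\delta$ for all $n\ge N$. By (10) and induction,

$$\|x_n-x^*\|^2\le\max\Big\{2\varepsilon,\ \|x_N-x^*\|^2-c\varepsilon\sum_{k=N}^{n-1}\alpha_k\Big\},\qquad n\ge N. \tag{16}$$

The sum tends to infinity, so $\|x_n-x^*\|^2\le2\varepsilon$ for all large $n$. $\square$

Because $\delta$ depends on neither $x$ nor $\lambda$, the proof gives a little more.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, fix $a$, $b$ and $\{\alpha_n\}$. The convergence $x_n\to x^*$ is uniform over $x_1$ in any bounded set and over all sequences $\{\lambda_n\}\subset[a,b]$.*

*Proof.* The index $N$ in (16) is independent of $x_1$ and $\{\lambda_n\}$. By (8), (12) and (A2), every step satisfies $\|x^+-x^*\|\le\|x-x^*\|+\|w\|$. Hence $\|x_N-x^*\|\le\|x_1-x^*\|+N\|w\|$, and (16) gives the claim. $\square$

**Remark 3.4.** Estimate (16) uses only that $\alpha_n<\delta$ for $n\ge N$. In particular, under (A1), (A2) and (C1), a constant weight $\alpha_n\equiv\alpha\in(0,\delta)$ gives $\|x_n-x^*\|^2\le2\varepsilon$ as soon as $n-1\ge\|x_1-x^*\|^2/(c\varepsilon\alpha)$. The proof does not provide an explicit value of $\delta$.

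## 4. Extension to Demicontractive Operators

For $\kappa\in[0,1)$, an operator is *$\kappa$-demicontractive* if it has a fixed point and satisfies (5) with $\rho=-\kappa$. Theorem 3.2 already allows such a $T$. As in [10, Section 4], a demicontractive $S$ is handled by relaxation. For constant $\lambda_n$, the next result is [10, Theorem 4.2].

**Corollary 4.1.** *Let $A$ be bounded and linear. Let $S$ be $\kappa_1$-demicontractive and $T$ be $\kappa_2$-demicontractive, with $I-S$ and $I-T$ demiclosed at $0$. Assume* (A2), (C2), *$0<\mu<1-\kappa_1$ and $0<a\le\lambda_n\le b<1-\kappa_2$. Then the iteration* (3)–(4), *with $S_\mu:=(1-\mu)I+\mu S$ in place of $S$, converges strongly to $x^*=P_\Gamma f(x^*)$.*

*Proof.* Since $I-S_\mu=\mu(I-S)$, we have $F(S_\mu)=F(S)$, and $I-S_\mu$ is demiclosed at $0$. Multiplying (6) for $S$ by $\mu$ shows that $S_\mu$ satisfies (6) with $1+\rho=(1-\kappa_1)/\mu>1$. Apply Theorem 3.2 to $S_\mu$ and $T$ with $\rho_2=-\kappa_2$. $\square$

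## 5. Concluding Remarks

The convergence theorem is due to Jailoka and Suantai, and several ingredients of our proof are also known. The computation behind (11) and (12) is the standard one for extrapolated Landweber operators; see [5, 6, 11] and [10, Lemma 3.1]. Inequality (13) is the usual viscosity estimate and appears in this form in [15, Lemma 2.1]. Our use of (15) follows the classical treatment of implicit schemes [3, 17], in which a squared distance is bounded by a linear functional of the same point. Showing that iterates enter a neighbourhood and stay there is a familiar Lyapunov argument; see [18] and [2, Lemma 3.1] for related reasoning.

Our contribution is the global one-step estimate (10). Its failure turns (13) into (15), and this one inequality supplies the boundedness, the vanishing of the residuals and the contradiction. The proof compares with earlier ones as follows.

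- The proof in [10] bounds the orbit, runs the residual and weak limit analysis in each of two cases, and uses the lemmas of Xu and Maingé. Here one weak limit is taken, and the orbit bound, the cases and both lemmas are absent.
- A proof through [9] or [14] relies on a sequence lemma that contains the nonmonotone case. A proof through [1] relies on a general convergence theorem. Here only the three textbook facts of Section 2 are quoted.
- The split theorem of [15] restricts the stepsizes in terms of $\|A\|$, but Lemmas 2.1 and 2.2 there, combined with (11) and (12), also prove Theorem 3.2. That route shares (13) and the demiclosedness argument with ours. It first bounds the whole orbit by a separate estimate and an induction. It then uses this bound to show that $2\langle w,x_{n+1}-x^*\rangle-(1-\alpha_n)R_n/\alpha_n$ has nonpositive upper limit. Finally it solves a perturbed linear recursion by positive parts and an infinite product, which amounts to proving Xu's lemma. In our proof the first stage disappears, the second is replaced by the contradiction in Lemma 3.1, and the third becomes the sum (16).

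## References

[1] K. Aoyama, F. Kohsaka, Viscosity approximation process for a sequence of quasinonexpansive mappings, *Fixed Point Theory Appl.* 2014 (2014), Article 17.

[2] P. Barros, V. Guigues, R. Behling, L.-R. Santos, New operator designs for Halpern iterations with explicit rates under Hölder error bounds, arXiv:2601.14451 (2026).

[3] F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Arch. Rational Mech. Anal.* 24 (1967) 82–90.

[4] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Problems* 18 (2002) 441–453.

[5] A. Cegielski, Landweber-type operator and its properties, *Contemp. Math.* 658 (2016) 139–148.

[6] A. Cegielski, S. Reich, R. Zalas, Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators, arXiv:1812.07450 (2018).

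[7] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numer. Algorithms* 8 (1994) 221–239.

[8] Y. Censor, A. Segal, The split common fixed point problem for directed operators, *J. Convex Anal.* 16 (2009) 587–600.

[9] S. He, C. Yang, Solving the variational inequality problem defined on intersection of finite level sets, *Abstr. Appl. Anal.* 2013 (2013), Article 942315.

[10] P. Jailoka, S. Suantai, Viscosity approximation methods for split common fixed point problems without prior knowledge of the operator norm, *Filomat* 34 (2020) 761–777.

[11] G. López, V. Martín-Márquez, F. Wang, H. K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, *Inverse Problems* 28 (2012) 085004.

[12] P. E. Maingé, Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization, *Set-Valued Anal.* 16 (2008) 899–912.

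[13] A. Moudafi, Viscosity approximation methods for fixed-points problems, *J. Math. Anal. Appl.* 241 (2000) 46–55.

[14] S. Saejung, P. Yotkaew, Approximation of zeros of inverse strongly monotone operators in Banach spaces, *Nonlinear Anal.* 75 (2012) 742–750.

[15] E. Sulaver, Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations, arXiv:2612.09454 (2026).

[16] H. K. Xu, Iterative algorithms for nonlinear operators, *J. Lond. Math. Soc.* 66 (2002) 240–256.

[17] H. K. Xu, Viscosity approximation methods for nonexpansive mappings, *J. Math. Anal. Appl.* 298 (2004) 279–291.

[18] I. Yamada, N. Ogura, Hybrid steepest descent method for variational inequality problem over the fixed point set of certain quasi-nonexpansive mappings, *Numer. Funct. Anal. Optim.* 25 (2004) 619–655.
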